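Claude

*Autonomous unpublished manuscript*

*Research article*

# A short proof of sure screening for grouped categorical covariates missing at random

**Abstract:** He, Li and Deng established the sure screening property of GIMCSIS, a two-stage chi-square screening method for grouped categorical covariates missing at random. We give a short, self-contained proof of their theorem. We assume their six regularity conditions, together with the missing-at-random relation and the uniformity of constants on which their argument relies. One elementary inequality for conditional probabilities controls both the chi-square statistic and the correction for missing values. The only probabilistic tools are Hoeffding's inequality and the union bound. The proof also improves the exponents in the error bound when the numbers of classes or categories diverge.

**Keywords:** group feature screening; sure screening property; chi-square statistic; missing data; total variation

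**Mathematics Subject Classification:** 62H30, 62R07

## 1. Introduction

When covariates far outnumber observations, most of them must be discarded before a model is fitted. A rule for doing so has the sure screening property if it keeps every active covariate with probability tending to one. Missing values make this harder to verify, because the screening statistic must be corrected using other covariates that are themselves selected from the data.

J. Fan and J. Lv [1] introduced sure screening for linear models. D. Huang et al. [2] screened categorical covariates with the Pearson chi-square statistic, and L. Ni et al. [3] adjusted that statistic for the number of categories. L. Ni et al. [4] then gave a two-stage procedure for covariates missing at random. H. J. He et al. [5] extended it to groups of covariates under the name GIMCSIS. Their Theorem 1 is the subject of this paper.

The proof in [5] builds on [4] and uses four lemmas and two corollaries. It passes tail bounds from cell frequencies to ratios, then to marginal probabilities, and finally to the statistic. Its two concentration bounds for the statistic are not written out: Lemma 1 refers to [4], and the proof of Lemma 4 is omitted. Its Lemma 3 also applies tail bounds for fixed cells after conditioning on the first-stage selection, although that selection comes from the same sample.

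We instead bound each estimation error deterministically by the $\ell^1$ error of an ordinary frequency table. Both the chi-square statistic and the corrected table are sums of products involving conditional probabilities, so a single inequality (Lemma 1) handles both. The resulting bound holds for all admissible first-stage selections at once, and no conditioning on the selection is needed.

Several ingredients are known. H. Wang et al. [6, Lemma 5] proved an $\ell^1$ Lipschitz bound for the chi-square functional in a study of privacy and applied it to empirical distributions. Our Lemma 2 is a version of their bound, derived here from Lemma 1. Lemma 1 is a row-by-row form of a standard inequality for normalized vectors, associated with J. L. Massera and J. J. Schäffer [7]. The tail bound (S1) is the Bretagnolle–Huber–Carol inequality [8, Proposition A.6.6]. We include proofs of all three. Our contribution is the reduction of the whole two-stage theorem to these elementary facts.

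Section 2 describes the method and states the theorem, and Section 3 concludes. The complete proof is in the Supplementary section.

## 2. Theory and method

### 2.1. Symbol and definition

The response $Y$ takes values in $\{1,\dots,R\}$. The groups $U_1,\dots,U_p$ are fully observed, and the groups $V_1,\dots,V_q$ are partially observed. We regard each group as one categorical variable whose categories are the combinations of the classes of its components. Each group has at least $2$ and at most $J$ categories. For $S\subseteq\{1,\dots,p\}$, put $U^S=(U_k)_{k\in S}$, which is a constant if $S$ is empty.

The symbol $V_l$ denotes the true value of the group, whether or not it is seen. Let $\delta_l=1$ if all its components are observed and $\delta_l=0$ otherwise; this is $\delta_l^*$ in [5]. The sample consists of $n$ independent copies of these variables, and $P_n$ denotes relative frequency in the sample.

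For a finite nonnegative table $A=(A(r,j))$, write $A(r)$ for its row sums and $A(j)$ for its column sums. Set
$$A(j\mid r)=\frac{A(r,j)}{A(r)},\qquad A(r\mid j)=\frac{A(r,j)}{A(j)},$$
with $0/0=0$. The norm $\|\cdot\|$ is the sum of the absolute values of the entries.

### 2.2. Adjusted Pearson chi-square statistic

For a probability table $A$ with $K\ge2$ columns, define $APC(A)=\chi^2(A)/\log K$, where
$$\chi^2(A)=\sum_{r,j}\frac{\{A(r,j)-A(r)A(j)\}^2}{A(r)A(j)}=\sum_{r,j}A(j\mid r)A(r\mid j)-1. \tag{2.1}$$
The second expression follows by expanding the square.

We write $APC_g(Y,U_k)$, $APC_g(\delta_l,U_k)$ and $APC_g(Y,V_l)$ for the value of $APC$ at the joint law of the indicated pair, with the first variable indexing the rows. The first two pairs are fully observed. Their estimates $\widehat{APC}_g$ are obtained by replacing $P$ with $P_n$.

### 2.3. Two-stage group feature screening method

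The procedure of [5] is as follows.

**Step 1:** For each $l$, set $\theta_l=c_{\delta_l}n^{-\tau_{\delta_l}}$ and select
$$\widehat M_l=\{k:\widehat{APC}_g(\delta_l,U_k)>\theta_l\}.$$

**Step 2:** For an index set $S$, estimate $\pi_l(r,j)=P(Y=r,V_l=j)$ by
$$\hat\pi_l^S(r,j)=\sum_uP_n(Y=r,U^S=u)\,P_n(V_l=j\mid Y=r,U^S=u,\delta_l=1). \tag{2.2}$$
Put $\widehat{APC}_g(Y,V_l)=APC(\hat\pi_l^{\widehat M_l})$. When no conditioning cell is empty, (2.2) is a probability table with row sums $P_n(Y=r)$, so this is the statistic (2.6) of [5]. Any convention may be used when a conditioning cell is empty, since this does not happen on the event used in the proof.

The selected set $(U,V)^{\widehat D}$ consists of the groups $W\in\{U_1,\dots,U_p,V_1,\dots,V_q\}$ with $\widehat{APC}_g(Y,W)>cn^{-\tau}$. The set of active groups is denoted by $(U,V)^D$.

### 2.4. Sure screening property

Let $M_l$ index the fully observed groups that govern the missingness of $V_l$, and put
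$$\bar M_l=\{k:APC_g(\delta_l,U_k)>\theta_l/2\}.$$
Two standing assumptions are used in [5] without being numbered, and we state them explicitly.

*Missing at random.* For each $l$,
$$\delta_l\text{ and }V_l\text{ are independent given }(Y,U^S)\quad\text{whenever }M_l\subseteq S\subseteq\bar M_l. \tag{2.3}$$
This relation is used in Eq (2.4) and in the proof of Lemma 3 of [5]. By the tower property, it holds in the usual model where $P(\delta_l=1\mid Y,U_1,\dots,U_p,V_l)$ depends only on $(Y,U^{M_l})$.

*Uniform constants.* There are constants $c_0>0$, $\tau_\delta$ and $\bar m$ such that, for all $n$ and $l$,
$$c_{\delta_l}\ge c_0,\qquad \tau_{\delta_l}\le\tau_\delta,\qquad |\bar M_l|\le\bar m. \tag{2.4}$$
This matches [5], where $\tau_\delta$ and $\bar m$ serve as fixed exponents and one tail constant $e_3$ serves for every $l$.

The regularity conditions are those of [5], with two unneeded upper bounds deleted from (1) and (5). The constants $c,c_1,\dots,c_5$ are positive and do not depend on $n$, $k$ or $l$.

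(1) $c_1/R\le P(Y=r)\le c_2/R$ for all $r$.

(2) $APC_g(Y,W)>2cn^{-\tau}$ for all $W\in(U,V)^D$, where $0<\tau<1/2$.

(3) $c_3\le P(\delta_l=r)\le c_4<1$ for $r=0,1$ and all $l$.

(4) $APC_g(\delta_l,U_k)>3\theta_l/2$ for all $l$ and $k\in M_l$, where $0<\tau_{\delta_l}<1/2$.

(5) $P(Y=r,U^{\bar M_l}=u,\delta_l=1)\ge\lambda:=c_5/(2RJ^{\bar m})$ for all $l$, all $r$ and all possible values $u$.

(6) $R=O(n^\xi)$ and $J=O(n^\kappa)$ with $\xi,\kappa\ge0$, and the following three numbers are positive:
$$\gamma_1=1-2\tau-6\xi-18\kappa,\qquad \gamma_2=1-2\tau_\delta-18\kappa,\qquad \gamma_3=1-2\tau-10\xi-(18\bar m+18)\kappa.$$

**Theorem 1.** (Sure screening property) *Assume (2.3), (2.4) and Conditions (1)–(6). There is a constant $b>0$ such that, for all sufficiently large $n$,*
$$P\big((U,V)^D\subseteq(U,V)^{\widehat D}\big)\ge1-p\,e^{-bn^{1-2\tau-2\xi}}-pq\,e^{-bn^{1-2\tau_\delta}}-q\,e^{-bn^{1-2\tau-2\xi-2\bar m\kappa}}. \tag{2.5}$$
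*In particular, the bound of [5, Theorem 1] holds with $b_1=b_2=b_3=b$:*
$$\begin{aligned}P\big((U,V)^D\subseteq(U,V)^{\widehat D}\big)\ge1&-O\big(p\exp\{-b_1n^{\gamma_1}+(\xi+\kappa)\log n\}\big)\\&-O\big(pq\exp\{-b_2n^{\gamma_2}+(\xi+2\kappa)\log n\}\big)\\&-O\big(q\exp\{-b_3n^{\gamma_3}+(\xi+(\bar m+1)\kappa)\log n\}\big).\end{aligned} \tag{2.6}$$
*The probability tends to one if $\log p=O(n^\alpha)$ and $\log q=O(n^\beta)$, where $\alpha,\beta\ge0$, $\alpha<\gamma_1$, $\beta<\gamma_3$ and $\alpha+\beta<\gamma_2$.*

**Remark 1.** The proof of (2.5) uses the positivity of $\gamma_1,\gamma_2,\gamma_3$ only through the weaker inequalities
$$\kappa<1-2\tau_\delta,\qquad 3\xi+(3\bar m+1)\kappa<1-2\tau. \tag{2.7}$$

**Remark 2.** In Condition (1) of [5], $J$ bounds the number of categories of a group, as it does here. The supplement of [5] instead counts $J^3$ categories per group. That reading is also covered, by applying (2.5) with $J^3$ and $3\kappa$ in place of $J$ and $\kappa$. Condition (5) only becomes weaker, and the original Condition (6) still gives (2.7). The last exponent in (2.5) becomes $1-2\tau-2\xi-6\bar m\kappa\ge\gamma_3$, so (2.6) follows unchanged. The bounds also remain valid if $p$ and $q$ count individual covariates, since that only increases them.

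## 3. Conclusions

Under the assumptions of Section 2.4, GIMCSIS keeps every active group as soon as a fixed family of frequency tables is accurate in $\ell^1$. This implication is deterministic and rests on one inequality for conditional probabilities. It yields the full theorem of [5], with the sharper bound (2.5). Like the original theorem, it concerns the thresholded procedure, and we make no claim about the variant that keeps a preset number of top-ranked groups.

## Use of AI tools declaration

This article was written by an AI system.

## Supplementary

For a random variable $Z$ with at most $N$ values, put
$$\Delta(Z)=\sum_z|P_n(Z=z)-P(Z=z)|=2\max_F\{P_n(Z\in F)-P(Z\in F)\},$$
where $F$ ranges over sets of values. The triangle inequality gives $\Delta(f(Z))\le\Delta(Z)$ for every function $f$. Hoeffding's inequality [9] states that, for fixed $F$ and $s>0$, the difference in braces is at least $s$ with probability at most $e^{-2ns^2}$. There are at most $2^N$ sets $F$, so
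$$P(\Delta(Z)\ge t)\le2^Ne^{-nt^2/2}\qquad(t>0). \tag{S1}$$

**Lemma 1.** *For nonnegative tables $A$ and $B$ of the same size,*
$$\sum_{r,j}A(r)\,|B(j\mid r)-A(j\mid r)|\le2\|B-A\|.$$

*Proof.* We have
$$A(r)\{B(j\mid r)-A(j\mid r)\}=\{B(r,j)-A(r,j)\}+\{A(r)-B(r)\}B(j\mid r).$$
Take absolute values and sum, using $\sum_jB(j\mid r)\le1$ and $\sum_r|A(r)-B(r)|\le\|B-A\|$. ∎

**Lemma 2.** *Let $A$ and $B$ be probability tables of the same size with at least two columns. If $A(r)\ge a>0$ for every row $r$, then*
$$|APC(B)-APC(A)|\le\frac6a\|B-A\|.$$

*Proof.* By (2.1),
$$\chi^2(B)-\chi^2(A)=\sum_{r,j}B(r\mid j)\{B(j\mid r)-A(j\mid r)\}+\sum_{r,j}A(j\mid r)\{B(r\mid j)-A(r\mid j)\}.$$
Here $B(r\mid j)\le1\le A(r)/a$ and $A(j\mid r)\le A(j)/a$. Lemma 1, applied to the tables and to their transposes, bounds each sum in absolute value by $2\|B-A\|/a$. Finally, $4/\log2<6$. ∎

**Lemma 3.** *Assume (2.3) and Conditions (1) and (5). Put $Z_l=(Y,U^{\bar M_l},\delta_l,V_l)$ and $L=2c_2J^{\bar m}/c_5$. If $\Delta(Z_l)<\lambda$, then for every $S$ with $M_l\subseteq S\subseteq\bar M_l$, no conditioning cell in (2.2) is empty, and*
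$$\|\hat\pi_l^S-\pi_l\|\le3L\,\Delta(Z_l).$$

*Proof.* Put $X=(Y,U^S)$ and
$$A(x,j)=P(X=x,V_l=j,\delta_l=1),\qquad B(x,j)=P_n(X=x,V_l=j,\delta_l=1).$$
Since $(X,V_l,\delta_l)$ is a function of $Z_l$, both $\Delta(X)$ and $\|B-A\|$ are at most $\Delta(Z_l)$. Each event $\{X=x,\delta_l=1\}$ contains a cell from Condition (5), so $A(x)\ge\lambda$ and hence $B(x)>0$. Also, $A(x)\le P(X=x)\le c_2/R=L\lambda\le LA(x)$, and in particular $L\ge1$.

The tables $\hat\pi_l^S$ and $\pi_l$ are obtained by summing $P_n(X=x)B(j\mid x)$ and $P(X=x)A(j\mid x)$, respectively, over the coordinate $u$ of $x=(r,u)$. The first statement is (2.2), and the second follows from (2.3). Therefore, by Lemma 1,
$$\begin{aligned}\|\hat\pi_l^S-\pi_l\|&\le\Delta(X)+\sum_{x,j}P(X=x)\,|B(j\mid x)-A(j\mid x)|\\&\le\Delta(X)+2L\|B-A\|\le3L\,\Delta(Z_l).\qquad∎\end{aligned}$$

**Proof of Theorem 1.** Let
$$\eta=\min\Big\{\frac{cc_1}{6},\ \frac{c_0c_3}{12},\ \frac{c_5}{2},\ \frac{cc_1c_5}{36c_2}\Big\},$$
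and let $E$ be the event that, for all $k$ and $l$,
$$\Delta(Y,U_k)<\frac{\eta n^{-\tau}}R,\qquad\Delta(\delta_l,U_k)<\eta n^{-\tau_\delta},\qquad\Delta(Z_l)<\frac{\eta n^{-\tau}}{RJ^{\bar m}}.$$

Suppose that $E$ occurs. Lemma 2 with $a=c_3$, together with (2.4), gives
$$|\widehat{APC}_g(\delta_l,U_k)-APC_g(\delta_l,U_k)|\le6\eta n^{-\tau_\delta}/c_3\le\theta_l/2.$$
Condition (4) and the definition of $\bar M_l$ then give $M_l\subseteq\widehat M_l\subseteq\bar M_l$. Since $\eta\le c_5/2$, we also have $\Delta(Z_l)<\lambda$, so Lemma 3 applies with $S=\widehat M_l$. Lemma 2 with $a=c_1/R$ now yields
$$|\widehat{APC}_g(Y,U_k)-APC_g(Y,U_k)|\le\frac{6R}{c_1}\Delta(Y,U_k)\le cn^{-\tau},$$
$$|\widehat{APC}_g(Y,V_l)-APC_g(Y,V_l)|\le\frac{18RL}{c_1}\Delta(Z_l)\le cn^{-\tau}.$$
By Condition (2), every active group is selected on $E$.

The variables $(Y,U_k)$, $(\delta_l,U_k)$ and $Z_l$ have at most $RJ$, $2J$ and $2RJ^{\bar m+1}$ values, respectively. The sets $\bar M_l$ are nonrandom, so (S1) gives
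$$P(E^c)\le p\,2^{RJ}\exp\Big(-\frac{\eta^2n^{1-2\tau}}{2R^2}\Big)+pq\,2^{2J}\exp\Big(-\frac{\eta^2n^{1-2\tau_\delta}}2\Big)+q\,2^{2RJ^{\bar m+1}}\exp\Big(-\frac{\eta^2n^{1-2\tau}}{2R^2J^{2\bar m}}\Big).$$
Condition (6) gives $R=O(n^\xi)$, $J=O(n^\kappa)$ and (2.7). Hence
$$RJ=o(n^{1-2\tau-2\xi}),\qquad J=o(n^{1-2\tau_\delta}),\qquad RJ^{\bar m+1}=o(n^{1-2\tau-2\xi-2\bar m\kappa}).$$
For large $n$ the powers of $2$ are therefore absorbed into the exponentials, which proves (2.5).

The three exponents of $n$ in (2.5) are at least $\gamma_1$, $\gamma_2$ and $\gamma_3$, respectively, so (2.6) follows. Under the stated growth assumptions, $\log p=o(n^{\gamma_1})$, $\log(pq)=o(n^{\gamma_2})$ and $\log q=o(n^{\gamma_3})$. All three error terms then tend to zero. ∎
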